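# Iterated Tikhonov regularization with an adaptive penalty term

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Iterated Tikhonov regularization with a fixed regularization matrix, stopped by the discrepancy principle, is known to be a regularization method. We extend this theorem to Hilbert spaces and to penalties that are rebuilt from the current iterate. The penalties are assumed to be uniformly equivalent to a seminorm $\|L\cdot\|$ that complements the forward operator. They depend on the iterate $x$ in a Lipschitz manner through $KLx$, where $K$ is a linear operator with approximation numbers $a_n$. The regularization parameters obey the usual divergence and growth conditions.

If $\sum a_n/n<\infty$, we obtain the regularization property and a dimension-independent error bound. This holds for every starting vector when adaptation is limited by a computable budget of any finite size, and for sufficiently good starting vectors without a budget. The summability condition is sharp. For every nonincreasing sequence that violates it, there is a problem whose computed solutions are unbounded as the noise level tends to zero, for starting vectors arbitrarily close to a solution.

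KEY WORDS: ill-posed problem; iterated Tikhonov regularization; adaptive regularization operator; discrepancy principle; Macaev ideal

## 1. INTRODUCTION

Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces. We consider a solvable equation $Ax=b$ whose right-hand side is known only through data $b^\delta$ with

$$\|b^\delta-b\|\le\delta. \tag{1}$$

Prior information on the solution is expressed by a bounded operator $L$ from $X$ into a Hilbert space $Z$. We write $|v|=\|Lv\|$ and assume that, for some $c_L>0$,

$$\|Av\|^2+|v|^2\ge c_L\|v\|^2,\qquad v\in X. \tag{2}$$

For matrices, (2) means that $\mathcal N(A)\cap\mathcal N(L)=\{0\}$. Differential operators are included by taking $X$ to be their domain with the graph norm.

The iterated Tikhonov method in general form is

$$x_{k+1}=x_k+(A^*A+\alpha_kL^*L)^{-1}A^*r_k,\qquad r_k=b^\delta-Ax_k, \tag{3}$$

with prescribed $\alpha_k>0$. Given $\tau>1$, the discrepancy principle selects the first index $k=k_\delta$ for which

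$$\|r_k\|\le\tau\delta. \tag{4}$$

We denote the selected iterate by $x^\delta$. Put $\lambda_k=1/\alpha_k$. We always assume that

$$t_k:=\sum_{i<k}\lambda_i\to\infty. \tag{5}$$

For noisy data we also use the growth condition of Hanke and Groetsch [2],

$$\lambda_k\le c_\alpha t_k,\qquad k\ge1. \tag{6}$$

Constant and geometrically decreasing parameters satisfy both conditions.

Buccini, Donatelli, and Reichel [1, Theorems 6 and 9] proved that (3)–(5) define a regularization method when $A$ and $L$ are matrices. Their estimate contains the norm of a generalized inverse of $A$, so it deteriorates as the discretization is refined. For Hilbert spaces, convergence rates are available when $L=I$ [2] and when $L$ generates a Hilbert scale linked to $A$ [3]. Other extensions treat Bregman distances of a convex functional [4, 5] and nonlinear equations with a singular scaling matrix [6]. In each of these works, one operator or functional is chosen before the iteration starts.

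An iterate often reveals features of the solution, such as edges, that can be used to design a better penalty. This suggests choosing a rule $x\mapsto L_x$ and computing

$$x_{k+1}=x_k+(A^*A+\alpha_kL_{x_k}^*L_{x_k})^{-1}A^*r_k. \tag{7}$$

The closest work that we know concerns graph Laplacians. They are rebuilt from the iterates in [7], and Aleotti et al. [8] prove convergence of three such schemes under a priori parameter and stopping rules. Bajpai, Mittal, and Giri [9] justify the discrepancy principle for a different iteration with an updated graph Laplacian term.

One may also regard (7) as a variable metric proximal method. The standard theory [10] requires metrics with $W_{k+1}\preceq(1+\eta_k)W_k$ and $\sum\eta_k<\infty$. For (7), this is an assumption on the unknown iterates, and the usual energy estimate controls only the squares of the steps, even for a fixed penalty.

Our aim is to find a condition on the rule itself that preserves the regularization theorem of [1] for every $A$ satisfying (2). Let the $L_x$ be bounded operators from $X$ into a Hilbert space. We assume that, for all $x,x',v\in X$,

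$$\kappa^{-1}|v|^2\le\|L_xv\|^2\le\kappa|v|^2, \tag{8}$$

$$\big|\,\|L_xv\|^2-\|L_{x'}v\|^2\big|\le\|KL(x-x')\|\,|v|^2. \tag{9}$$

Here $\kappa\ge1$, and $K$ is a bounded linear operator from $Z$ into a Banach space. Typically, $K$ is the smoothing applied before weights are computed. With the approximation numbers $a_n(K)=\inf\{\|K-K'\|:\operatorname{rank}K'<n\}$, the condition is

$$\Lambda:=\sum_{n\ge1}\frac{a_n(K)}n<\infty. \tag{10}$$

Under (2), (5), (6), and (8)–(10), Theorem 9 gives the regularization property and a dimension-independent error bound. It applies to (7) when $x_0$ is sufficiently close to a solution. It applies for all $x_0$ if adaptation ends when a computable sum exceeds a finite budget. No source condition, link condition, or commutativity is needed, and the theorem of [1] is recovered with $K=0$. Theorem 12 shows that no weaker condition on the approximation numbers suffices.

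For operators between Hilbert spaces, (10) defines the Macaev ideal, which governs triangular truncation [11]. That theory motivates our counterexample. We also borrow Young's argument for Stieltjes sums [12], Chanturia's modulus of variation [13], and the scheme of [14] for passing from exact to noisy data. The main new step combines two estimates. Penalties that vary little produce almost orthogonal increments, and under (10) such increments produce penalties that vary little.

Section 2 derives estimates for a general sequence of penalties. Section 3 presents the algorithm, its convergence analysis, and the sharpness of (10). Examples are given in Section 4 and conclusions in Section 5.

## 2. TIKHONOV STEPS WITH A VARYING PENALTY TERM

For a symmetric bilinear form $g$, write $g(v)=g(v,v)$, and let $\|g\|$ be the least constant $C$ with $|g(v)|\le C|v|^2$ for all $v$. By polarization, $|g(u,v)|\le\|g\|\,|u|\,|v|$. We call $g$ a *penalty* if $\kappa^{-1}|v|^2\le g(v)\le\kappa|v|^2$ for all $v$.

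In this section, $m_0,m_1,\dots$ are arbitrary penalties and $x_{k+1}=x_k+h_k$, where $h_k$ minimizes $\|Ah-r_k\|^2+\alpha_km_k(h)$. By (2), the minimizer exists and is unique. It is characterized by

$$m_k(h_k,v)=\lambda_k\langle r_{k+1},Av\rangle,\qquad v\in X. \tag{11}$$

Put $\rho_k=\|r_k\|$ and $\beta=1-1/\tau$, and define

$$w_k=\frac{\lambda_k}{t_{k+1}}\le1,\qquad d_k=\frac{m_k(h_k)}{w_k}+\lambda_k\rho_{k+1}^2,\qquad D(p,q)=\sum_{k=p}^{q-1}d_k.$$

For any solution $\hat x$ of $Ax=b$, set

$$e_k=\hat x-x_k,\qquad F_k=|e_k|^2+t_k\rho_k^2.$$

An index $q$ is called *early* if $\rho_q\ge\tau\delta$. For $\delta=0$, every index is early.

**Lemma 1**
The sequence $\rho_k$ is nonincreasing, and

$$m_k(e_k)-m_k(e_{k+1})\ge m_k(h_k)+2\lambda_k\rho_{k+1}(\rho_{k+1}-\delta). \tag{12}$$

If $p<q$ and $q$ is early, then

$$\beta\big(D(p,q)+t_q\rho_q^2-t_p\rho_p^2\big)\le\sum_{k=p}^{q-1}\big(m_k(e_k)-m_k(e_{k+1})\big). \tag{13}$$

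*Proof*
Taking $v=h_k$ in (11) gives

$$\rho_k^2-\rho_{k+1}^2=\|Ah_k\|^2+2m_k(h_k)/\lambda_k\ge0.$$

Taking $v=e_{k+1}$ and using $e_k=e_{k+1}+h_k$ and (1) gives (12). Since $1/w_k=1+t_k/\lambda_k$, the displayed identity implies

$$d_k+t_{k+1}\rho_{k+1}^2-t_k\rho_k^2\le m_k(h_k)+2\lambda_k\rho_{k+1}^2.$$

For $k<q$ we have $\rho_{k+1}-\delta\ge\beta\rho_{k+1}$. Apply (12) and sum over $k$. □

For a fixed penalty, the sum in (13) telescopes. We now measure how far it is from doing so in general. For penalties $g=(g_k)_{p\le k<q}$, the modulus of variation [13] is

$$\nu_N(g)=\max_{p\le k_0\le\dots\le k_N<q}\ \sum_{i=1}^N\|g_{k_i}-g_{k_{i-1}}\|.$$

Define the *roughness* of $m_p,\dots,m_{q-1}$ by

$$\gamma(p,q)=\inf_g\Big\{\sum_{N\ge1}\frac{\nu_N(g)}{N^{3/2}}+\Big(\sum_{k=p}^{q-1}w_k\|m_k-g_k\|^2\Big)^{1/2}\Big\}, \tag{14}$$

where the infimum is over all sequences of penalties. Roughness does not increase on passing to a subinterval. It vanishes if $m_p=\dots=m_{q-1}$, in particular if $q=p+1$.

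In the next two statements, $y_p,\dots,y_q\in X$, the numbers $v_k$ are nonnegative, and $V(i,j)=\sum_{k=i}^{j-1}v_k$.

**Lemma 2**
Assume that $|y_k|\le R$, $|y_{k+1}-y_k|^2\le w_kv_k$, and $|y_j-y_i|^2\le V(i,j)$ for all indices in range with $i<j$. Put $\Xi=2R\,\gamma(p,q)V(p,q)^{1/2}$. Then

$$\kappa^{-1}|y_p|^2-\kappa|y_q|^2-\Xi\le\sum_{k=p}^{q-1}\big(m_k(y_k)-m_k(y_{k+1})\big)\le\kappa|y_p|^2+\Xi.$$

*Proof*
Fix $g$ and write $V=V(p,q)$. Replacing $m_k$ by $g_k$ changes the sum by at most

$$2R\sum_k\|m_k-g_k\|(w_kv_k)^{1/2}\le2RV^{1/2}\Big(\sum_kw_k\|m_k-g_k\|^2\Big)^{1/2}.$$

We now argue as Young [12]. To a partition $p=k_0<\dots<k_{N+1}=q$, assign the sum

$$\sum_{i=0}^N\big(g_{k_i}(y_{k_i})-g_{k_i}(y_{k_{i+1}})\big).$$

Deleting the interior point $k_i$ changes it by at most

$$2R\,\|g_{k_i}-g_{k_{i-1}}\|\,V(k_i,k_{i+1})^{1/2}.$$

By the inequality between the geometric and arithmetic means, the smallest of these $N$ numbers is at most $2R(\nu_N(g)/N)(V/N)^{1/2}$.

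Start from the finest partition and delete such a point repeatedly. We arrive at $g_p(y_p)-g_p(y_q)$ after a total change of at most $2RV^{1/2}\sum_N\nu_N(g)N^{-3/2}$. The result follows by using that $g_p$ is a penalty and taking the infimum over $g$. □

**Proposition 3**
Let $\gamma(p,q)\le1/(4\kappa)$ and put $u_k=y_{k+1}-y_k$. Assume that

$$m_k(u_k)\le w_kv_k,\qquad m_k(u_k,y_j-y_{k+1})\le v_k,\qquad p\le k<j\le q. \tag{15}$$

Then $|y_j-y_i|^2\le6\kappa V(i,j)$ for $p\le i<j\le q$. In particular,

$$|x_j-x_i|^2\le12\kappa D(i,j). \tag{16}$$

*Proof*
Let $\Theta$ be the least number $\ge\kappa$ such that $|y_j-y_i|^2\le\Theta V(i,j)$ for all $i<j$. It is finite, because there are finitely many steps and $|u_k|^2\le\kappa w_kv_k$.

Fix $i<j$. By (15),

$$m_k(y_j-y_k)-m_k(y_j-y_{k+1})=m_k(u_k)+2m_k(u_k,y_j-y_{k+1})\le3v_k.$$

Apply the lower bound of Lemma 2 on $[i,j]$ to the vectors $y_j-y_k$, with weights $\Theta v_k$ and $R=(\Theta V(i,j))^{1/2}$. This gives

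$$|y_j-y_i|^2\le(3\kappa+\Theta/2)V(i,j).$$

Hence $\Theta\le3\kappa+\Theta/2$, that is, $\Theta\le6\kappa$.

For $y_k=x_k$, condition (15) holds with $v_k=2d_k$, since

$$m_k(h_k,x_j-x_{k+1})=\lambda_k\langle r_{k+1},r_{k+1}-r_j\rangle\le2\lambda_k\rho_{k+1}^2.$$

This proves (16). □

**Proposition 4**
Put $\varepsilon=\beta/(72\kappa)$ and $C_0=102\kappa^2/\beta$. If $\gamma(p,q)\le\varepsilon$ and $q$ is early, then, for every solution $\hat x$,

$$D(p,q)+F_q\le C_0F_p.$$

*Proof*
Write $D=D(p,q)$. By (16), Lemma 2 applies to $y_k=e_k$ with $v_k=12\kappa d_k$ and $R=|e_p|+(12\kappa D)^{1/2}$. Here

$$\Xi\le\varepsilon|e_p|^2+36\varepsilon\kappa D=\varepsilon|e_p|^2+\beta D/2.$$

Combining the upper bound of Lemma 2 with (13) yields $D+t_q\rho_q^2\le4\kappa F_p/\beta$. By (16), also $|e_q|^2\le2|e_p|^2+24\kappa D$. These two estimates give the assertion. □

## 3. ITERATED TIKHONOV REGULARIZATION WITH AN ADAPTIVE PENALTY TERM

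The following algorithm builds its penalty from an auxiliary vector $z_k$. This vector equals $x_k$ as long as the computable sum $D(0,k)$ does not exceed a budget $B$. For $B=\infty$, the algorithm is exactly (7).

**Algorithm 1 (adaptive iterated Tikhonov method)**
Choose $x_0\in X$, $\tau>1$, and $B\in(0,\infty]$, independently of the data. Set $z_0=x_0$.

$$
\begin{aligned}
&\text{for }k=0,1,\dots\\
&\quad r_k=b^\delta-Ax_k\\
&\quad\text{if }\|r_k\|\le\tau\delta\text{ exit}\\
&\quad h_k=(A^*A+\alpha_kL_{z_k}^*L_{z_k})^{-1}A^*r_k\\
&\quad d_k=\|L_{z_k}h_k\|^2/w_k+\lambda_k\|r_k-Ah_k\|^2\\
&\quad\vartheta_k=\max\big\{\vartheta\in[0,1]:\ \vartheta d_k\le\max\{B-D(0,k),0\}\big\}\\
&\quad x_{k+1}=x_k+h_k,\qquad z_{k+1}=z_k+\vartheta_kh_k\\
&\text{end}
\end{aligned}
$$

Throughout this section, (1), (2), (5), (8), and (9) hold. In the analysis we continue the recursion past the exit. Section 2 applies with $m_k(v)=\|L_{z_k}v\|^2$.

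Let $k_B$ be the first $k$ with $D(0,k)>B$, and put $k_B=\infty$ if there is none. Then $z_k=x_k$ for $k<k_B$. Since $d_k=0$ implies $Lh_k=0$, the vector $Lz_k$ is constant for $k\ge k_B$. By (9), so is $m_k$.

### 3.1. Roughness of the adaptive penalties

Fix $p<q$. Set $n_0=p$, and let $n_{j+1}$ be the first $n>n_j$ with $t_n\ge2t_{n_j}$. We call $[n_j,n_{j+1})$ the $j$th block. It satisfies

$$\sum_{n_j\le k<n_{j+1}}w_k\le2. \tag{17}$$

Indeed, the last weight is at most one. The others, if any, sum to at most $(t_{n_{j+1}-1}-t_{n_j})/t_{n_j}<1$.

Let $s$ be determined by $n_s\le q<n_{s+1}$. For $0\le j<s$, define

$$S_j=x_{n_{j+1}}-x_{n_j},\qquad D_j=D(n_j,n_{j+1}),\qquad E_j=D_j+D_{j-1},$$

with $D_{-1}=0$. The next lemma expresses the almost orthogonality of the increments $S_j$.

**Lemma 5**
If $\gamma(p,q)\le1/(4\kappa)$, then for all real $c_0,\dots,c_{s-1}$,

$$\Big|\sum_jc_jS_j\Big|^2\le72\kappa\sum_jc_j^2E_j.$$

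*Proof*
We may assume $s\ge1$. Define $y_p,\dots,y_{n_s}$ by $y_p=0$ and $y_{k+1}-y_k=c_jh_k$ for $k$ in block $j$. Within each block, the terms $Ah_k=r_k-r_{k+1}$ telescope. Hence, for $k$ in block $j$ and $k<i\le n_s$,

$$\|A(y_i-y_{k+1})\|\le2|c_j|\rho_{k+1}+2\sum_{l>j}|c_l|\rho_{n_l}.$$

By (11), condition (15) therefore holds with

$$v_k=2c_j^2d_k+2|c_j|\lambda_k\rho_{k+1}\sum_{l>j}|c_l|\rho_{n_l}.$$

The Cauchy–Schwarz inequality and the monotonicity of $\rho_k$ give, for $l\ge1$,

$$\sum_{n_j\le k<n_{j+1}}\lambda_k\rho_{k+1}\le(t_{n_{j+1}}D_j)^{1/2},\qquad t_{n_l}\rho_{n_l}^2\le2(t_{n_l}-t_{n_{l-1}})\rho_{n_l}^2\le2D_{l-1}.$$

Moreover, $t_{n_{j+1}}/t_{n_l}\le2^{-(l-j-1)}$ for $l>j$. Consequently,

$$\sum_kv_k\le2\sum_jc_j^2E_j+2\sqrt2\sum_{j<l}2^{-(l-j-1)/2}|c_j|E_j^{1/2}|c_l|E_l^{1/2}\le12\sum_jc_j^2E_j.$$

The last step uses Cauchy–Schwarz for each value of $l-j$, together with $2\sqrt2/(1-2^{-1/2})<10$. Proposition 3 completes the proof. □

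The penalty $m_q$ is determined before the step $h_q$ is taken. Information on one interval therefore controls the roughness on a longer one.

**Proposition 6**
Assume (10). If $p<q<k_B$ and $\gamma(p,q)\le1/(4\kappa)$, then

$$\gamma(p,q+1)\le101\,\Lambda\,(\kappa D(p,q))^{1/2}.$$

*Proof*
Write $D=D(p,q)$ and $a_n=a_n(K)$, so that $\|K\|=a_1\le\Lambda$. In (14), choose $g_k=m_{n_j}$ for $k\le q$ in block $j$. By (9), (16), and (17),

$$\sum_{k=p}^qw_k\|m_k-g_k\|^2\le24\kappa a_1^2D. \tag{18}$$

To bound $\nu_N(g)$, fix $p\le k_0\le\dots\le k_N\le q$. By (9), there are disjoint sets $I_1,\dots,I_N\subset\{0,\dots,s-1\}$ such that

$$\|g_{k_i}-g_{k_{i-1}}\|\le\Big\|KL\sum_{j\in I_i}S_j\Big\|.$$

Put $\sigma_i=(72\kappa\sum_{j\in I_i}E_j)^{1/2}$, so that $\sum_i\sigma_i^2\le144\kappa D$. By Lemma 5, we can write $L\sum_{j\in I_i}S_j=\sigma_if_i$, with $f_i=0$ if $\sigma_i=0$, and the map $c\mapsto\sum_ic_if_i$ from Euclidean $\mathbb R^N$ into $Z$ has norm at most one. The same holds for its adjoint. Thus

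$$\|f_i\|\le1,\qquad\sum_i\|Pf_i\|^2\le\operatorname{rank}P$$

for every orthogonal projector $P$ on $Z$.

Let $K'$ have rank less than $n$, and let $P$ project onto $\mathcal N(K')^\perp$. Since $K=KP+(K-K')(I-P)$,

$$\Big(\sum_i\|Kf_i\|^2\Big)^{1/2}\le a_1\sqrt{n-1}+\|K-K'\|\sqrt N.$$

Take the infimum over $K'$ and choose $n=\lceil\sqrt N\rceil$. Cauchy–Schwarz applied to $\sum_i\sigma_i\|Kf_i\|$ yields

$$\nu_N(g)\le12(\kappa D)^{1/2}\big(a_1N^{1/4}+a_{\lceil\sqrt N\rceil}N^{1/2}\big).$$

We have $\sum_NN^{-5/4}\le5$ and

$$\sum_N\frac{a_{\lceil\sqrt N\rceil}}N\le\sum_na_n\frac{2n-1}{(n-1)^2+1}\le3\Lambda.$$

Hence $\sum_N\nu_N(g)N^{-3/2}\le96\Lambda(\kappa D)^{1/2}$. Adding the square root of (18) gives the result. □

### 3.2. Convergence analysis

Define

$$\eta=\frac{\varepsilon^2}{101^2\kappa},\qquad\varepsilon_0=(\eta/C_0)^{1/2}.$$

Both constants depend only on $\kappa$ and $\tau$. We require at least one of the following conditions.

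- **(G)** The budget $B$ is finite.
- **(L)** Some solution $\hat x$ satisfies $\Lambda|\hat x-x_0|\le\varepsilon_0$.

Set $J=2$ if (L) holds, and $J=2+\Lambda^2B/\eta$ otherwise. Put $C_1=C_0^J$.

**Proposition 7**
Assume (10) and either (G) or (L). For every solution $\hat x$ and all early indices $p\le q$,

$$D(p,q)+F_q\le C_1F_p,\qquad|x_q-x_p|^2\le C_1D(p,q). \tag{19}$$

*Proof*
We first note that, for finite $q$,

$$p<q\le k_B,\quad\Lambda^2D(p,q-1)\le\eta\quad\Longrightarrow\quad\gamma(p,q)\le\varepsilon. \tag{20}$$

This is trivial for $q=p+1$. Proposition 6 provides the induction step, because $101(\kappa\eta)^{1/2}=\varepsilon\le1/(4\kappa)$.

Next we cut $[0,\infty)$ at integers into at most $J$ intervals, such that $\gamma(p,q)\le\varepsilon$ whenever $p<q$ are early and lie in the same closed interval.

Suppose that (L) holds, with the solution $\hat x$. Then $\Lambda^2D(0,q)\le\eta$ for all early $q\le k_B$. Indeed, this is true for $q=0$. If it is true for $q-1$, then (20) and Proposition 4 give

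$$\Lambda^2D(0,q)\le C_0\Lambda^2|\hat x-x_0|^2\le\eta.$$

By (20), and since $m_k$ is constant for $k\ge k_B$, it suffices to cut at $k_B$ if this index is finite.

Suppose that (G) holds. Starting from $p_0=0$, let $p_{i+1}$ be the first $q>p_i$ with $\Lambda^2D(p_i,q)>\eta$, as long as such a $q<k_B$ exists. Since $D(0,q)\le B$ for $q<k_B$, this produces at most $\Lambda^2B/\eta$ cuts. We add a cut at $k_B$ if it is finite. The required property again follows from (20).

Now let $p<q$ be early and let $\hat x$ be any solution. Applying Proposition 4 successively to the at most $J$ pieces of $[p,q]$ gives the first inequality in (19). By (16) and Cauchy–Schwarz, $|x_q-x_p|^2\le12\kappa JD(p,q)$. Finally, $12\kappa J\le C_1$. □

**Theorem 8 (Convergence)**
Assume (10) and either (G) or (L). For exact data, the iterates of Algorithm 1 converge in $X$ to a solution $x_\infty$ of $Ax=b$, and $t_k\rho_k^2\to0$.

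*Proof*
All indices are early. By (19), the series $\sum d_k$ converges, the iterates form a Cauchy sequence for $|\cdot|$, and $t_k\rho_k^2$ is bounded. Hence $Ax_k\to b$ by (5), and (2) gives convergence in $X$.

For $k>p$ we have $t_k\rho_k^2\le t_p\rho_k^2+\sum_{i\ge p}d_i$. Let first $k$ and then $p$ tend to infinity. □

**Theorem 9 (Regularization)**
Assume (10) and either (G) or (L). For $\delta>0$, Algorithm 1 stops after finitely many steps. Moreover:

(a) If (6) holds, or if $A$ has closed range, then

$$\lim_{\delta\searrow0}\ \sup_{\|b^\delta-b\|\le\delta}\|x^\delta-x_\infty\|=0.$$

(b) If (6) holds, then every solution $\hat x$ satisfies

$$\|A(x^\delta-\hat x)\|\le(1+\tau)\delta,\qquad|x^\delta-\hat x|^2\le C_2\big(|x_0-\hat x|^2+\delta^2/\alpha_0\big),$$

where $C_2=(\kappa^2+\kappa c_\alpha)C_1$. This constant depends only on $\kappa$, $\tau$, $c_\alpha$, and, if (L) fails, on $\Lambda^2B$.

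*Proof*
For early $q$, (19) gives $\tau^2\delta^2t_q\le C_1|e_0|^2$. By (5), the index $n=k_\delta$ is finite. If $n\ge1$, then $n-1$ is early, and it remains to control the last step. From (12) and $2\rho(\rho-\delta)\ge-\delta^2/2$ we get

$$|e_n|^2\le\kappa^2|e_{n-1}|^2+\kappa\lambda_{n-1}\delta^2/2. \tag{21}$$

For $n\ge2$, condition (6) gives $\lambda_{n-1}\delta^2\le c_\alpha t_{n-1}\rho_{n-1}^2$. By (19), therefore,

$$|e_n|^2\le C_2F_p,\qquad0\le p<n. \tag{22}$$

The second estimate in (b) follows from (22) with $p=0$ if $n\ge2$, and from (21) if $n=1$. It is trivial if $n=0$. The first estimate follows from (1) and (4).

Suppose instead that $A$ has closed range. Comparing $h_k$ with the least-squares solution $A^\dagger r_k$ shows that $m_k(h_k)\le m_k(A^\dagger r_k)$. Thus $|h_k|\le\kappa\|LA^\dagger\|\rho_k$. For $n\ge2$ we also have $\rho_{n-1}^2\le\alpha_0F_{n-1}$. Hence (22) holds without (6), with another constant that is independent of the data.

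We turn to (a). For fixed $k$, the quantities $x_k$, $Lz_k$, and $D(0,k)$ depend continuously on $b^\delta$. This follows by induction. Conditions (2), (8), and (9) give continuity of $h_k$ and $d_k$. The factor $\vartheta_k$ is continuous where $d_k>0$, and $Lh_k=0$ where $d_k=0$. Thus $\vartheta_kLh_k$ is continuous everywhere.

As in [14], take any sequence of data with $\delta\to0$. After passing to a subsequence, either $k_\delta=n$ is constant or $k_\delta\to\infty$.

In the first case, $x^\delta$ tends to the $n$th iterate for exact data. By (4), this iterate solves $Ax=b$, so the exact iteration stays there and it equals $x_\infty$.

In the second case, use (22) with $\hat x=x_\infty$ and fixed $p$. By continuity,

$$\limsup|x^\delta-x_\infty|^2\le C\big(|x_p-x_\infty|^2+t_p\rho_p^2\big),$$

where the right-hand side refers to exact data and $C$ does not depend on $p$. By Theorem 8, this bound tends to zero as $p\to\infty$. Since $A(x^\delta-x_\infty)\to0$, assertion (a) follows from (2). □

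**Remark 10**
If $L_x=L$ for all $x$, we may take $K=0$, and (L) holds for every $x_0$. By (11), $L(x_\infty-x_0)$ is then orthogonal to $L\mathcal N(A)$, so $x_\infty$ is the solution that minimizes $|x-x_0|$. Since matrices have closed range, Theorem 9(a) contains [1, Theorems 6 and 9]. For an adaptive rule and noninjective $A$, the solution $x_\infty$ may depend on the rule and on the parameters.

Part (b) gives order optimality in weaker norms. For any seminorm $\|\cdot\|_*$ on $X$, let

$$\omega(\delta,R)=\sup\{\|v\|_*:\ \|Av\|\le\delta,\ |v|\le R\}.$$

It is classical that no method has a worst-case error below $\omega(\delta,R)$ on the set $|\hat x-x_0|\le R$. Indeed, both $x_0+v$ and $x_0-v$ are compatible with the data $Ax_0$.

**Corollary 11**
Assume (6), (10), and $0<\delta^2\le\alpha_0R^2$. Let $B<\infty$ or $\Lambda R\le\varepsilon_0$. Then every solution with $|\hat x-x_0|\le R$ satisfies

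$$\|x^\delta-\hat x\|_*\le\max\{1+\tau,\sqrt{2C_2}\}\ \omega(\delta,R).$$

*Proof*
By Theorem 9(b), the error divided by this maximum belongs to the set that defines $\omega(\delta,R)$. □

### 3.3. Sharpness of the summability condition

**Theorem 12 (Sharpness)**
Let $a_1\ge a_2\ge\dots>0$ satisfy $\sum a_n/n=\infty$. Let $\kappa>1$, $\tau>1$, $B\in(0,\infty]$, and parameters satisfying (5) be given. Then there are a separable Hilbert space $X$, a compact operator $A$ on $X$, and a rule satisfying (8) and (9) with $L=I$ and $a_n(K)\le a_n$ for all $n$, such that the following holds.

For $b^\delta=b=0$, every neighborhood of the solution $0$ contains a starting vector for which Algorithm 1 stops for each $\delta>0$ and

$$\limsup_{\delta\searrow0}\|x^\delta\|=\infty.$$

If $B=\infty$, then $A$ can be chosen injective.

*Proof*
We construct finite-dimensional problems and take their direct sum. Put $\theta=1-\kappa^{-1/2}$. Fix $i\ge1$, and set $\sigma=2^{2-i}\theta/a_1$.

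*The finite-dimensional problem.* Let $X_i=\mathbb R^N\times\mathbb R$ and

$$A_i(u,\xi)=(T^{1/2}u,0),\qquad T=\operatorname{diag}(\mu_1,\dots,\mu_N),\quad0<\mu_j\le4^{-i}.$$

For an integer $\ell<N/2$, define the skew-symmetric matrix $H_i$ by

$$(H_i)_{jl}=\frac2N\sum_{n=1}^{\ell}a_{2^{i+1}n}\sin\frac{2\pi n(l-j)}N.$$

The numbers $\ell$, $N$, and $\mu_j$ will be chosen below. By the orthogonality of the discrete sines and cosines, the nonzero singular values of $H_i$ are $a_{2^{i+1}n}$, $n\le\ell$, each taken twice. Hence

$$a_n(H_i)\le a_{2^in}. \tag{23}$$

For $x=(u,\xi)$, let $f(x)$ be the projection of $H_iu/4$ onto the closed ball of radius $\theta$ about the origin, and put

$$L_x(v,\zeta)=\big(v,\ \zeta-\langle f(x),v\rangle\big).$$

Since $\|L_x-I\|\le\theta$, condition (8) holds. Also,

$$\|L_x^*L_x-L_{x'}^*L_{x'}\|\le4\|f(x)-f(x')\|\le\|H_i(u-u')\|,$$

which is (9) with $K_i(u,\xi)=H_iu$.

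Run (7) with zero data from $x_0^{(i)}=(u_0,0)$, where $u_0=\sigma N^{-1/2}(1,\dots,1)$. In each step, minimization over $\zeta$ annihilates the last component of $L_{x_k}h_k$. Therefore $u_k$ is the standard iterated Tikhonov sequence,

$$u_k=\varphi_k(T)u_0,\qquad\varphi_k(\mu)=\prod_{j<k}(1+\lambda_j\mu)^{-1}.$$

The numbers $d_k$ also agree with those of the standard method, so (13) gives

$$\sum_kd_k\le\|x_0^{(i)}\|^2/\beta. \tag{24}$$

Since $\|H_iu_k\|\le a_1\sigma\le4\theta$, the projection is inactive, and

$$\xi_{k+1}-\xi_k=\tfrac14\langle H_iu_k,u_{k+1}-u_k\rangle.$$

Thus

$$\lim_k\xi_k=-\frac{\sigma^2}{4N}\sum_{j,l}(H_i)_{jl}\,\chi(\mu_j,\mu_l),\qquad\chi(\mu,\mu')=\sum_k\big(\varphi_k(\mu)-\varphi_{k+1}(\mu)\big)\varphi_k(\mu').$$

*Choice of the parameters.* Fix $\mu>0$. By (5), $\varphi_k(\mu)$ decreases to zero. As $\mu'\to0$, dominated convergence gives $\chi(\mu,\mu')\to1$. Moreover, $\chi(\mu',\mu)\to0$, because for every $n$,

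$$0\le\chi(\mu',\mu)\le1-\varphi_n(\mu')+\varphi_n(\mu).$$

By choosing $\mu_2,\dots,\mu_N$ successively small enough, we can therefore bring $\lim_k\xi_k$ arbitrarily close to $-\frac{\sigma^2}{4N}\sum_{j<l}(H_i)_{jl}$.

For fixed $\ell$, convergence of Riemann sums gives

$$\lim_{N\to\infty}\frac1N\sum_{j<l}(H_i)_{jl}=2\sum_{n=1}^{\ell}a_{2^{i+1}n}\int_0^1(1-t)\sin(2\pi nt)\,dt=\sum_{n=1}^{\ell}\frac{a_{2^{i+1}n}}{\pi n}.$$

The right-hand side is unbounded in $\ell$, since monotonicity implies $\sum_na_{mn}/n\ge\sum_{n\ge m}a_n/n$ for every positive integer $m$. Choosing first $\ell$, then $N$, and then the $\mu_j$, we obtain an index $k_i$ with

$$\|x^{(i)}_{k_i}\|>i. \tag{25}$$

*The direct sum.* Let $X$, $A$, $K$, and the rule $L_x$ be the direct sums over $i\ge1$. Then $A$ is compact, and (8) and (9) hold.

Give the $n$th singular value of $H_i$ the label $2^{i-1}(2n-1)$. These labels are distinct, and by (23) a singular value with label $m$ is at most $a_m$. Removing the components with labels below $m$ shows that $a_m(K)\le a_m$.

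Let $x_0$ have the components $x_0^{(i)}$ for $i\ge i_0$ and zero otherwise. Then $\|x_0\|\to0$ as $i_0\to\infty$. Iteration (7) acts on each summand separately. By (24), it satisfies $\sum_kd_k\le\|x_0\|^2/\beta\le B$ for large $i_0$, so it coincides with Algorithm 1. By (25), its iterates are unbounded.

In every summand with $i\ge i_0$, the residual norm decreases strictly to zero. By dominated convergence, so does $\rho_k$. The algorithm therefore stops for every $\delta>0$, and for $\delta=\rho_k/\tau$ it stops at the index $k$. This proves the first assertion.

*Injectivity.* Let $B=\infty$. Replace $A_i$ by $(u,\xi)\mapsto(T^{1/2}u,\epsilon_i\xi)$, with $0<\epsilon_i\le2^{-i}$. Finitely many steps depend continuously on $\epsilon_i$, so (25) persists when $\epsilon_i$ is small enough. In each summand, (11) gives

$$r_{k+1}=\big(I+\lambda_kA_i(L_{x_k}^*L_{x_k})^{-1}A_i^*\big)^{-1}r_k.$$

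For $i\ge i_0$, it follows that $0<\|r_{k+1}\|\le\|r_k\|/(1+c_i\lambda_k)$ with some $c_i>0$. The residual norms again decrease strictly to zero, and we conclude as before. □

## 4. EXAMPLES

The first two examples verify our assumptions for edge-dependent penalties. In both, $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain, $\psi:\mathbb R\to[\kappa^{-1},\kappa]$ is Lipschitz, and $A$ does not annihilate the constant function $1$. The third example shows that (G) and (L) cannot both be omitted.

**Weighted gradient.** Let $X=H^1(\Omega)$ and $L=\nabla$. Condition (2) follows from Poincaré's inequality. For a Lipschitz kernel $G$, consider presmoothed weights in the manner of Catté et al. [15],

$$\|L_xv\|^2=\int_\Omega\psi\big(\|(G*\nabla x)(s)\|\big)\,\|\nabla v(s)\|^2\,ds,$$

where $\nabla x$ is extended by zero. Then (8) holds, and so does (9) with $Ku=\operatorname{Lip}(\psi)\,G*u$, viewed as a map from $L^2$ into $L^\infty$. This operator maps the unit ball to uniformly Lipschitz functions. Piecewise constant interpolation gives $a_n(K)=O(n^{-1/d})$, so (10) holds.

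Restriction to a finite element subspace changes neither $\kappa$ nor $K$. For a fixed finite budget, the bound of Theorem 9(b) therefore holds with a constant independent of the mesh. If $A$ satisfies a stability estimate $\|v\|_{L^2}\le C\|Av\|^\nu\|v\|_{H^1}^{1-\nu}$ with $0<\nu\le1$, that bound gives the $L^2$ error $O(\delta^\nu)$.

**Nonlocal weights.** Let $X=L^2(\Omega)$, and let $L$ subtract the mean value. Let $G$ be a bounded linear map from $X$ into the Lipschitz functions that reproduces constants. Put

$$\|L_xv\|^2=\frac1{2\operatorname{vol}\Omega}\iint\psi\big(Gx(s)-Gx(s')\big)\big(v(s)-v(s')\big)^2\,ds\,ds'.$$

For $\psi=1$, the right-hand side equals $|v|^2$. Hence (8) holds, and (9) holds with $K=2\operatorname{Lip}(\psi)G:L^2\to L^\infty$. Condition (2) follows from $A1\ne0$, and (10) follows as above.

**Divergence from a distant starting vector.** Let $u,v_0,v_1,\dots$ be an orthonormal basis of $X$. Take $L=I$, $b=0$, $\alpha_k=8^{-k}$, $Au=0$, and $Av_j=8^{(1-j)/2}v_j$. Define

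$$x_k=ku-v_k-2v_{k+1}.$$

Then

$$h_k=u+v_k+v_{k+1}-2v_{k+2},\qquad y_k:=\lambda_kA^*r_{k+1}=v_{k+1}+\tfrac14v_{k+2},$$

so $\|h_k\|^2=7$ and $\langle h_k,y_k\rangle=1/2$. The BFGS updates of the identity,

$$M_k=I-\tfrac17h_k\otimes h_k+2\,y_k\otimes y_k,$$

are positive definite, have spectra independent of $k$, and satisfy $M_kh_k=y_k$.

Interpolate them piecewise linearly to a function $M(t)$ with $M(k)=M_k$ and $M(t)=M_0$ for $t<0$. Set $L_x=M(\langle x,u\rangle)^{1/2}$. This rule satisfies (8) for some $\kappa$, and (9) with $K$ of rank one. By (11), the $x_k$ are the iterates of (7). They are unbounded, while their residual norms decrease strictly to zero. Thus the regularization property fails for $B=\infty$, although (6) and (10) hold.

## 5. CONCLUSIONS

The regularization theorem of [1] extends to Hilbert spaces and to quadratic penalties that follow the iterates. Within the class of rules satisfying (8) and (9), and under (2), (5), and (6), the condition $\sum a_n(K)/n<\infty$ is the exact requirement on the approximation numbers. The result is global with any finite budget and local without one, and in the latter case locality cannot be removed in general. We have not optimized the constants. Our bound for distant starting vectors grows exponentially with $\Lambda^2B$.
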